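**January 2027**

Claude

*Autonomous unpublished manuscript*

# A Short Convergence Proof for Multiagent Value Iteration

### Abstract

We study value iteration for dynamic programming problems in which several agents share the control and revise their components one at a time. For finite monotone contractive models where different policies have different cost functions, Bertsekas proved that this algorithm, suitably initialized, settles on an agent-by-agent optimal policy. We give a short, self-contained proof of his theorem. It rests on one observation: if a policy is used infinitely often, the distance from the iterates to its cost function never increases, and it contracts at each use. The same idea covers optimistic policy iteration, and with a small addition it removes the restriction on the initialization. An example shows that the assumption of different cost functions cannot be dropped.

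## 1. MULTIAGENT PROBLEM FORMULATION

We study infinite horizon dynamic programming (DP) problems whose control is a vector
$$u=(u_1,\ldots,u_m),$$
with agent $\ell$ in charge of $u_\ell$. The number of such vectors may be exponential in $m$, which makes the minimization in ordinary value iteration (VI) expensive. Building on his work on rollout and policy iteration (PI) [Ber19], Bertsekas [Ber20] proposed a VI algorithm that minimizes over a single component at each step. His main result, Prop. 3.1 of [Ber20], says that it eventually settles on a policy that no agent can improve alone.

Our purpose is to prove this result more simply. The proof in [Ber20], the only earlier one known to us, produces an unknown limit function and identifies it through $m$ subsequences of policies, one per agent. We instead name the limit in advance, as the cost function of any policy that is used infinitely often, and estimate the distance to it directly. The proof is in Section 3, and the only outside result it uses is Banach's fixed point theorem. Sections 4 and 5 are supplements and are not needed for it.

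*The Contractive DP Model*

The setting is that of [Ber20], which comes from the abstract DP theory of [Ber18]. The state space $X$ and the control space $U$ are finite, and each state $x$ has a nonempty set $U(x)\subset U$ of feasible controls. This set need not be a Cartesian product. A *policy* $\mu$ selects a control $\mu(x)=(\mu_1(x),\ldots,\mu_m(x))\in U(x)$ at each state, so the number of policies is finite.

The model is specified by real numbers $H(x,u,J)$, where $x\in X$, $u\in U$, and $J$ is a real-valued function on $X$. Each policy $\mu$ defines an operator
$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad x\in X.$$
Inequalities between functions are understood pointwise. We fix a positive weight function $v$ on $X$, and write
$$\|J\|=\max_{x\in X}\frac{|J(x)|}{v(x)}.$$

> **Assumption 1.1: (Monotonicity)** For every policy $\mu$, the inequality $J\le J'$ implies $T_\mu J\le T_\mu J'$.

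> **Assumption 1.2: (Contraction)** There is an $\alpha\in(0,1)$ such that $\|T_\mu J-T_\mu J'\|\le\alpha\|J-J'\|$ for every policy $\mu$ and all $J,J'$.

By Banach's theorem, $T_\mu$ has exactly one fixed point $J_\mu$, called the *cost function* of $\mu$, and $T_\mu^nJ\to J_\mu$ for every $J$. Also, $H(x,u,\cdot)$ is continuous for each $u\in U(x)$, as we see by applying Assumption 1.2 to a policy with $\mu(x)=u$.

The basic example is the discounted Markovian decision problem (MDP), where $v\equiv1$ and
$$H(x,u,J)=\sum_{y\in X}p_{xy}(u)\big(g(x,u,y)+\alpha J(y)\big)$$
for transition probabilities $p_{xy}(u)$ and stage costs $g(x,u,y)$. Stochastic shortest path problems in which every policy is proper are another example [BeT96].

## 2. AGENT-BY-AGENT VALUE ITERATION

Given a policy $\mu$, the controls that agent $\ell$ can reach at state $x$ by acting alone form the set
$$N_\ell(x,\mu)=\big\{u\in U(x)\mid u_i=\mu_i(x)\text{ for all }i\ne\ell\big\}.\tag{2.1}$$

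The algorithm maintains a function $V_t$ and a policy $\pi_t$, starting from a given pair $(V_0,\pi_0)=(J^0,\mu^0)$. The agents take steps in the cyclic order $1,\ldots,m,1,\ldots$. If step $t$ belongs to agent $\ell$, it computes
$$V_{t+1}(x)=\min_{u\in N_\ell(x,\pi_t)}H(x,u,V_t),\qquad x\in X,\tag{2.2}$$
and takes $\pi_{t+1}(x)$ to be a control attaining this minimum. Ties may be broken in any way. An *iteration* consists of one step by each agent, so the iterates are
$$(J^k,\mu^k)=(V_{km},\pi_{km}),\qquad k=0,1,\ldots.\tag{2.3}$$

This is exactly the algorithm of [Ber20], Section 2, with its steps numbered consecutively. In the notation used there for iteration $k$, our $V_{km+\ell}$ is $\hat J_\ell$, and our $\pi_{km+\ell}$ is $(\hat\mu_1,\ldots,\hat\mu_\ell,\mu_{\ell+1},\ldots,\mu_m)$.

In Eq. (2.2), the control $\pi_{t+1}(x)$ attains the minimum and $\pi_t(x)$ is one of the candidates. Hence
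$$V_{t+1}=T_{\pi_{t+1}}V_t\le T_{\pi_t}V_t,\qquad t=0,1,\ldots.\tag{2.4}$$

## 3. CONVERGENCE TO AN AGENT-BY-AGENT OPTIMAL POLICY

The solution concept of [Ber20] is a DP counterpart of person-by-person optimality in the team theory of Marschak [Mar55] and Radner [Rad62].

> **Definition 3.1: (Agent-by-Agent Optimality)** A policy $\mu$ is called *agent-by-agent optimal* when
> $$H\big(x,\mu(x),J_\mu\big)=\min_{u\in N_\ell(x,\mu)}H(x,u,J_\mu),\qquad x\in X,\quad \ell=1,\ldots,m.\tag{3.1}$$

The theorem has two further hypotheses. The first concerns the model.

> **Assumption 3.1: (Uniqueness Property)** If two policies $\mu$ and $\mu'$ satisfy $J_\mu=J_{\mu'}$, then $\mu=\mu'$.

The second concerns the starting pair:
$$T_{\mu^0}J^0\le J^0.\tag{3.2}$$

The following is Prop. 3.1 of [Ber20], with $\alpha^m$ in place of the larger factor $\alpha$ stated there.

> **Proposition 3.1: (Convergence of Agent-by-Agent VI)** Under Assumptions 1.1, 1.2, and 3.1, consider any run of the algorithm (2.2)-(2.3) whose starting pair satisfies Eq. (3.2). Then $J^k\to J_{\bar\mu}$ for some agent-by-agent optimal policy $\bar\mu$. Moreover, for all sufficiently large $k$ we have $\mu^k=\bar\mu$ and
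> $$\|J^{k+1}-J_{\bar\mu}\|\le\alpha^m\|J^k-J_{\bar\mu}\|.\tag{3.3}$$

**Proof:** If $T_{\pi_t}V_t\le V_t$, then Eq. (2.4) gives $V_{t+1}\le V_t$, and applying $T_{\pi_{t+1}}$ to this inequality gives $T_{\pi_{t+1}}V_{t+1}\le V_{t+1}$. So by induction from Eq. (3.2),
$$V_{t+1}\le T_{\pi_t}V_t\le V_t,\qquad t=0,1,\ldots.\tag{3.4}$$

Let $\mu$ be any policy that occurs infinitely often in $\{\pi_t\}$. Whenever $\pi_t=\mu$, Eq. (3.4) and monotonicity give $V_t\ge T_\mu V_t\ge T_\mu^2V_t\ge\cdots$, so $V_t\ge J_\mu$. Since $\{V_t\}$ is nonincreasing, all of its terms lie above $J_\mu$. Thus *the error $\|V_t-J_\mu\|$ never increases.* At each of the infinitely many steps with $\pi_{t+1}=\mu$, we have $V_{t+1}=T_\mu V_t$, so *the error is multiplied by at most $\alpha$.* Therefore $V_t\to J_\mu$.

A sequence has at most one limit, so by Assumption 3.1 at most one policy occurs infinitely often. There are finitely many policies, so $\pi_t$ equals a single policy $\bar\mu$ for all large $t$, and $V_t\to J_{\bar\mu}$. For large $k$ we then have $\mu^k=\bar\mu$ and $J^{k+1}=T_{\bar\mu}^mJ^k$, which gives Eq. (3.3). Finally, letting $t\to\infty$ in Eq. (2.2) along the steps of any agent $\ell$, we obtain
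$$J_{\bar\mu}(x)=\min_{u\in N_\ell(x,\bar\mu)}H(x,u,J_{\bar\mu}),\qquad x\in X.$$
This is Eq. (3.1), because $J_{\bar\mu}=T_{\bar\mu}J_{\bar\mu}$. **Q.E.D.**

*Relation to Earlier Arguments*

The inequality (3.4) is the monotone decrease property of [Ber20], and inequalities of this type are familiar from asynchronous PI; see Williams and Baird [WiB93], and [BeT96], Prop. 2.5. Numbering the steps consecutively merely reduces its proof to one sentence. The final use of continuity also appears in [Ber20].

The substantive change is the second paragraph of the proof. At that point [Ber20] proceeds as follows:

(a) It passes to a monotone limit $\bar J$, whose finiteness requires a lower bound on the iterates.

(b) It extracts, for each agent $\ell$, a subsequence on which the intermediate policy is a fixed $\bar\mu[\ell]$.

(c) It takes limits along these subsequences, obtaining a fixed point equation and a minimization equation for each $\bar\mu[\ell]$.

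(d) It identifies $\bar J$ with each $J_{\bar\mu[\ell]}$, merges the $m$ policies, and then returns to the full sequence of policies.

In our proof a single error estimate shows both that the limit exists and what it is. No auxiliary limit function or family of limit policies arises. We take a limit in Eq. (2.2) only after the policy, and with it each constraint set, has stopped changing.

The use of a nonincreasing distance is a standard device, known as Fejér monotonicity. The closest instance we know is in the work of Tian, Young, and Sutton ([TYS22], Theorems 1 and 2) on VI with randomly sampled controls. They show that the distance to the optimal cost function contracts over each period in which an optimal control is sampled at every state. That target is unavailable here, since the agents may never examine an optimal control. Our observation is that any policy used infinitely often supplies a target.

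## 4. OPTIMISTIC POLICY ITERATION AND ARBITRARY INITIAL CONDITIONS

The optimistic PI algorithm of [Ber20], Section 4, carries out the $m$ steps of the agents only at iterations $k$ in some infinite set $\mathcal K$. Every other iteration is a single evaluation step,
$$J^{k+1}=T_{\mu^k}J^k,\qquad \mu^{k+1}=\mu^k.$$
The VI algorithm is the case $\mathcal K=\{0,1,\ldots\}$.

Let us again number all steps consecutively, and denote the resulting pairs by $(V_t,\pi_t)$. An evaluation step satisfies Eq. (2.4) with equality, and each agent still takes infinitely many steps. So the preceding proof applies as it stands, with $\alpha$ replacing $\alpha^m$ at evaluation iterations. This gives Prop. 4.1 of [Ber20].

We can also dispense with condition (3.2). In [Ber20] it is removed for discounted MDP by adding a constant to $J^0$, but it is retained for the general model. We will add a geometrically vanishing correction to the iterates. This device comes from the analysis of single-agent optimistic PI; see Canbolat and Rothblum [CaR13], and [Ber18], Section 2.5.1.

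> **Proposition 4.1: (Convergence from Any Starting Pair)** Under Assumptions 1.1, 1.2, and 3.1, the conclusions of Prop. 3.1 hold for every starting pair $(J^0,\mu^0)$. They also hold for optimistic PI from every starting pair, with $\alpha$ in place of $\alpha^m$ in Eq. (3.3).

**Proof:** By monotonicity and contraction, for every policy $\mu$ and scalar $r\ge0$,
$$J\le J'+rv\quad\Rightarrow\quad T_\mu J\le T_\mu(J'+rv)\le T_\mu J'+\alpha rv.\tag{4.1}$$
Choose $c\ge0$ large enough that
$$T_{\pi_t}V_t\le V_t+(1-\alpha)\alpha^tc\,v\tag{4.2}$$
holds for $t=0$. If it holds for $t$, then $V_{t+1}\le V_t+(1-\alpha)\alpha^tc\,v$ by Eq. (2.4). Applying Eq. (4.1) with $\mu=\pi_{t+1}$ shows that it holds for $t+1$. Hence it holds for all $t$.

Put $W_t=V_t+\alpha^tc\,v$. Then Eq. (4.2) reads
$$T_{\pi_t}V_t+\alpha^{t+1}c\,v\le W_t.$$
The left side is at least $W_{t+1}$ by Eq. (2.4), and at least $T_{\pi_t}W_t$ by Eq. (4.1). So $W_{t+1}\le W_t$ and $T_{\pi_t}W_t\le W_t$, and iterating the latter inequality gives $J_{\pi_t}\le W_t$.

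Let $\mu$ occur infinitely often in $\{\pi_t\}$. Then $J_\mu\le W_{t+1}\le W_t$ for all $t$, so $\|W_t-J_\mu\|$ decreases to some $e\ge0$. Since $W_t-V_t\to0$, we also have $\|V_t-J_\mu\|\to e$. The inequality $\|V_{t+1}-J_\mu\|\le\alpha\|V_t-J_\mu\|$ holds for infinitely many $t$, so $e\le\alpha e$. Thus $e=0$ and $V_t\to J_\mu$. The last paragraph of the proof of Prop. 3.1 now applies, with $J^{k+1}=T_{\bar\mu}J^k$ for large $k\notin\mathcal K$. **Q.E.D.**

This proof uses the fact that every step updates all states. It does not apply to PI algorithms that update states asynchronously, which can fail without condition (3.2) [WiB93].

## 5. THE ROLE OF THE UNIQUENESS ASSUMPTION

Our proofs show, without Assumption 3.1, that $\{J^k\}$ converges to the cost function of every policy used infinitely often. Bertsekas [Ber20] expected the assumption to be hard to remove from the full theorem, but did not have a counterexample. We give one, modeled on Powell's examples of coordinate descent cycling around six vertices of a cube [Pow73]. Every minimum computed in it is attained uniquely, so no tie-breaking rule can help.

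**Example 5.1 (Cycling Without Ties)**

Consider a deterministic discounted problem with $m=3$, $\alpha=1/2$, and $X=\{0,1,s\}$. States $0$ and $1$ each have one feasible control, and lead to each other at no cost:
$$H(0,u,J)=\tfrac12J(1),\qquad H(1,u,J)=\tfrac12J(0).$$
At state $s$, let $U(s)=\{0,1\}^3$ and
$$H(s,u,J)=g(u)+\tfrac12J\big((u_1+u_2+u_3)\bmod 2\big),$$
where $g(000)=g(111)=-1$ and $g(u)=0$ otherwise. Start with $\mu^0(s)=101$, $J^0(0)=2$, and $J^0(1)=J^0(s)=1$. Assumptions 1.1 and 1.2 and condition (3.2) hold.

Whatever the agents do, $V_t$ equals $2^{1-t}$ at the state $t\bmod 2$, and $2^{-t}$ at the state $(t+1)\bmod 2$. We claim that $\pi_t(s)$ runs forever through the cycle
$$101\to001\to011\to010\to110\to100\to101,$$
which flips components $1,2,3,1,2,3$ in turn. Indeed, if this is so up to time $t$, the sum of the components of $\pi_t(s)$ has the parity of $t$. The acting agent obtains the value $2^{-t}$ by keeping its component, and the smaller value $2^{-t-1}$ by flipping it, so it flips.

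All six policies in the cycle have cost function $0$. None is agent-by-agent optimal, since each of the six controls is one flip away from a control $u\in\{000,111\}$, for which $H(s,u,0)=-1$. The two remaining policies have cost $-1$ at $s$. Thus the policies do not settle, and the limit $0$ of $\{J^k\}$ is not the cost function of any agent-by-agent optimal policy.

## 6. CONCLUDING REMARKS

We have derived the convergence of multiagent VI by tracking the distance to the cost function of a policy that is used infinitely often. To show that the functions converge and the policies settle, we needed only relation (2.4), which holds whenever the current control stays among the candidates. The division of the control among agents matters only in describing the final policy. In particular, the same proof gives convergence to an agent-by-agent optimal policy when the agents act in any order, provided each acts infinitely often. As in [Ber20], this policy need not be optimal overall.
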